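# When is a thinned Gibbs process Gibbs? Locality and its breakdown in point process cross-validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In thinning-based cross-validation, the validation points are predicted by the Papangelou conditional intensity of the training process. We ask whether this predictor is quasilocal, that is, whether independent thinning preserves the Gibbs property. For a repulsive finite-range pair potential $\phi$ with activity $\beta$ and validation probability $p$, our conditions involve only the product $p\beta$ and the sign of a Fourier transform. The property is preserved when $p\beta$ is below an explicit threshold, which is infinite if $1-e^{-\phi}$ is positive definite. Our main result is that, in every dimension $d\ge2$, it is lost for all large $p\beta$ whenever $\phi$ is bounded, mildly regular and not positive definite, however weak the interaction. It is also lost for hard discs and hard spheres. In particular, every non-Poisson Strauss model in the plane or in space has non-Gibbsian thinnings. No phase transition of the original model is assumed. Finally, we show that for typical training sets, and on average over $p$, local prediction is accurate at every activity.

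*Keywords:* Bivariate innovation, Cross-validation, Hard-core process, Non-Gibbsian process, Papangelou conditional intensity, Peierls argument, Quasilocality, Strauss process, Thinning

## 1 Introduction

Gibbs point processes are useful in statistics because they are specified locally. Their likelihoods are intractable, but the conditional intensity at a location can be read off from the nearby points. Pseudolikelihood, residual analysis and simulation all exploit this.

Cronie, Moradi and Biscio (2021) brought cross-validation to this setting. They split a point process $X$ by independent thinning into a training process $Y$ and a validation process $Z$, and they measure how well $Y$ predicts $Z$ by a *bivariate innovation*. Their Corollary 1 shows that the innovations are centred exactly when the predictor is $p(1-p)^{-1}\lambda_Y$. Here $p$ is the validation probability and $\lambda_Y$ is the Papangelou conditional intensity of $Y$. The method therefore rests on a characteristic of the *thinned* process, whereas the model specifies that of $X$.

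The original paper substitutes the latter for the former. Cronie, Moradi and Biscio (2024) correct for this by a weight, and Jansson and Cronie (2024) find the weight intractable for the standard interacting models and propose approximations. The function $\lambda_Y$ exists as a conditional expectation (Decreusefond and Vasseur, 2018), and thinning can destroy the Markov property (Baddeley, van Lieshout and Møller, 1996). Neither fact settles the basic question: is $\lambda_Y(u;\mathbf y)$ at least approximately determined by the points of $\mathbf y$ near $u$? In statistical mechanics this property, quasilocality, is what distinguishes Gibbs measures from other measures.

We show that the answer is yes for small $p\beta$, where $\beta$ is the activity. For large $p\beta$ it is no for a broad class of models, including the Strauss and hard-core processes. Training points arbitrarily far away can then change the prediction by a fixed amount.

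Loss of quasilocality under simple transformations is well known for lattice systems (van Enter, Fernández and Sokal, 1993). In the continuum, Jahnel and Külske (2017) established it for the two-colour Widom–Rowlinson model under random recolouring. We follow the strategy of this literature, which is to find a phase transition in the hidden part of the system. The difficulty is that our models have no colours, and we know of no proof of a phase transition for Strauss processes or hard discs. We therefore construct one, by arranging the training points so that they force the validation points into an array of bistable cells. We are not aware of an earlier proof that independent thinning destroys quasilocality for these models.

Section 2 collects preliminaries. Section 3 states the three theorems, Section 4 applies them to specific models and Section 5 contains a discussion. The proofs are in Appendix A.

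## 2 Point process preliminaries

### 2.1 General notation

We work with locally finite configurations in $\mathbb R^d$ and write $b(u,r)$ for a closed ball. The Fourier transform of $g$ is $\hat g(k)=\int e^{-ik\cdot u}g(u)\,du$. Integration over finite configurations means

$$\int F(\mathbf z)\,d\mathbf z=\sum_{n\ge0}\frac1{n!}\int F(\{u_1,\dots,u_n\})\,du_1\cdots du_n .$$

We set $D_uF(\mathbf z)=F(\mathbf z\cup u)-F(\mathbf z)$. The letter $C$ denotes constants which may change from line to line.

### 2.2 Pairwise interaction processes

Let $\phi:\mathbb R^d\to[0,\infty]$ be radial and vanish outside $b(0,R)$. Put

$$f=1-e^{-\phi},\qquad V(u;\mathbf x)=\sum_{v\in\mathbf x}\phi(u-v),\qquad F_u(\mathbf x)=e^{-V(u;\mathbf x)}.$$

A configuration is *admissible* if $\phi$ is finite for each of its pairs. Throughout, $X$ is any point process with Papangelou conditional intensity $\lambda(u;\mathbf x)=\beta F_u(\mathbf x)$. That is, the Georgii–Nguyen–Zessin (GNZ) formula

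$$\mathbb E\sum_{x\in X}h(x;X\setminus x)=\int\mathbb E[h(u;X)\lambda(u;X)]\,du$$

holds for all measurable $h\ge0$. We assume neither stationarity nor uniqueness. The Strauss process with parameter $\gamma\in[0,1)$ has $\phi=-\log\gamma$ on $b(0,R)$, and $\gamma=0$ gives the hard-core process.

For an integrable activity function $a\ge0$, let $\mu_a$ be the law on finite configurations with density $w_a/\Xi_a$, where

$$w_a(\mathbf z)=\prod_{u\in\mathbf z}a(u)\prod_{\{u,v\}\subseteq\mathbf z}e^{-\phi(u-v)},\qquad \Xi_a=\int w_a(\mathbf z)\,d\mathbf z .$$

**Lemma 2.1.** *Let $a_s=(1-s)a+sa'$. For bounded $F$,*

$$\frac d{ds}\mu_{a_s}(F)=\int(a'-a)(v)\,\mu_{a_s}\big[\{F(\cdot\cup v)-\mu_{a_s}(F)\}F_v\big]\,dv. \tag{2.1}$$

*Both $|\log\Xi_a-\log\Xi_{a'}|$ and, for $0\le F\le1$, $|\mu_a(F)-\mu_{a'}(F)|$ are at most $\|a-a'\|_1$.*

### 2.3 Thinning

Assign each point of $X$ independently to $Z$ with probability $p\in(0,1)$, and otherwise to $Y$. Write

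$$q=1-p,\qquad \zeta=p\beta,\qquad a_{\mathbf y}(u)=\zeta F_u(\mathbf y).$$

By Theorem 1 of Cronie et al. (2021),

$$\lambda_Y(u;Y)=q\,\mathbb E[\lambda(u;X)\mid Y]. \tag{2.2}$$

By the same theorem, the $n$th-order product density of $Z$ given $Y$ is

$$(p/q)^n\prod_{i=1}^n\lambda_Y(u_i;Y\cup\{u_1,\dots,u_{i-1}\}). \tag{2.3}$$

The training points act on the validation points as an external field.

**Lemma 2.2.** *Let $B$ be bounded. Given $Y$ and $Z\setminus B$, the process $Z\cap B$ has law $\mu_a$ with $a(u)=\mathbf 1_B(u)a_Y(u)F_u(Z\setminus B)$.*

## 3 The Gibbs property of the training process

Some authors call any process with a Papangelou conditional intensity a Gibbs process. In that weak sense $Y$ is always Gibbs. We study the stronger property which makes the conditional intensity a local quantity.

**Definition 3.1.** The process $Y$ is *quasilocally Gibbs* if some version of $\lambda_Y$ has the following property. For every $u$, and all admissible $\mathbf y,\mathbf y_1,\mathbf y_2,\dots$ such that $\mathbf y_n=\mathbf y$ on $b(0,n)$, we have $\lambda_Y(u;\mathbf y_n)\to\lambda_Y(u;\mathbf y)$.

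No rate or uniformity is required. Every finite-range model qualifies, as does every model whose conditional intensity is a uniform limit of finite-range functions.

### 3.1 Preservation

Let $c_f=\sup_k\max\{-\hat f(k),0\}$.

**Theorem 1.** *Suppose that $p\beta c_f<1$. Then the limit*

$$m(u;\mathbf y)=\lim_{n\to\infty}\mu_{a_{\mathbf y}\mathbf 1_{b(0,n)}}(F_u)$$

*exists for all $u$ and $\mathbf y$, and $q\lambda(u;\mathbf y)m(u;\mathbf y)$ is a version of $\lambda_Y$ for every $X$. There are $C,\alpha>0$ such that*

$$|m(u;\mathbf y)-m(u;\mathbf y')|\le Ce^{-\alpha r}\quad\text{whenever }\mathbf y=\mathbf y'\text{ on }b(u,r).$$

*In particular, $Y$ is quasilocally Gibbs. If $f$ is positive definite, this holds for all $p$ and $\beta$.*

The role of $\hat f$ comes from the spectral gap estimates of Boudou et al. (2006) and Kondratiev, Kuna and Ohlerich (2013); see Göbel et al. (2026) for recent work on spectral gaps and mixing. Our proof combines their identity with exponential weights, in the manner of Helffer and Sjöstrand (1994).

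### 3.2 Loss

The following is our main result.

**Theorem 2.** *Suppose that one of the following holds.*

*(a) $d\ge2$, and $\phi$ is bounded, continuous and positive at the origin, and discontinuous at no more than finitely many radii. Moreover, $\hat\phi(k)<0$ for some $k$.*

*(b) $d\in\{2,3\}$ and $\phi$ is the hard-core potential.*

*Then there is $\zeta_*=\zeta_*(\phi,d)<\infty$ such that, whenever $p\beta\ge\zeta_*$ and for every $X$, the training process $Y$ is not quasilocally Gibbs.*

Any single configuration is a null event, even within a bounded window, so some care is needed to exclude all versions of $\lambda_Y$. The next lemma does this. Call $\mathbf y$ *confining* if $a_{\mathbf y}$ is integrable. When $\phi$ is bounded, the configurations in the lemma may have repeated points.

**Lemma 3.1.** *Let $\phi$ be bounded or hard-core. Let $\mathbf y^*$ be admissible, and let $\mathcal A$ be an event determined by the points in a bounded set. Suppose that for every $r$ there are admissible confining configurations $\mathbf y_r^\pm$, obtained from $\mathbf y^*$ by adding points outside $b(0,r)$, such that*

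$$\mu_{a_{\mathbf y_r^+}}(\mathcal A)-\mu_{a_{\mathbf y_r^-}}(\mathcal A)\ge1/4 .$$

*Then $Y$ is not quasilocally Gibbs.*

In case (a), a periodic training pattern can produce almost any periodic field. We use it to concentrate the validation points in small pockets, where their energy is close to a quadratic function of the counts. Since $\phi$ is not positive definite, this function can be made bistable. Chains of further pockets connect the bistable cells so that they imitate a hard-core lattice gas. Related mechanisms appear in the clustering criterion of Likos et al. (2001) and in the multistability of threshold-linear networks (Hahnloser, Seung and Slotine, 2003).

In case (b), the training pattern must itself respect the hard core, so a different construction is needed. In the plane we use the holes of a slightly distorted triangular lattice.

### 3.3 Typical training sets

The patterns behind Theorem 2 are highly ordered, and typical ones behave better. For a cube $B$, define

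$$\lambda^B(u;\mathbf y)=q\,\lambda(u;\mathbf y\cap B)\,\mu_{\mathbf 1_Ba_{\mathbf y\cap B}}(F_u),\qquad u\in B .$$

This is the conditional intensity of the training process for the model on $B$ with empty boundary. It depends only on $\phi$, $\beta$, $p$ and $\mathbf y\cap B$.

**Theorem 3.** *For every $\beta$, every $X$ and every cube $B$ of side $r$,*

$$\int_0^1\frac1{|B|}\int_B\mathbb E\left[\left(\frac{\lambda_Y(u;Y)-\lambda^B(u;Y)}{1-p}\right)^2\right]du\,dp\le\frac{4d\beta^2R}{r}.$$

The proof differentiates a relative entropy along the thinning. El Alaoui and Montanari (2021) use a related surface-to-volume argument on amenable graphs.

## 4 Applications

### 4.1 Strauss and hard-core processes

The Fourier transform of the indicator of a ball changes sign. In the plane it equals $2\pi R^2J_1(R|k|)/(R|k|)$, whose minimum is approximately $-0.1323\,\pi R^2$. Theorems 1 and 2 give the following.

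**Corollary 1.** *Consider a Strauss process with $\gamma\in(0,1)$ and $d\ge2$, or with $\gamma=0$ and $d\in\{2,3\}$. Its training process is quasilocally Gibbs for all small $p\beta$, and fails to be so for all large $p\beta$. In the plane, the first conclusion holds whenever $p\beta(1-\gamma)\pi R^2<7.5$.*

The hard-core experiment of Cronie et al. (2021) has $\beta\pi R^2\approx0.79$, so it lies in the Gibbs regime for every $p$. At high activity, however, a local predictor for all training patterns requires $p=O(1/\beta)$, and a small enough multiple of $1/\beta$ suffices.

### 4.2 Weak interactions

For weak interactions, positive definiteness is close to being the exact dividing line.

**Corollary 2.** *Let $d\ge2$, let $\phi$ satisfy the regularity conditions of Theorem 2(a), and consider the potentials $\theta\phi$, $\theta>0$.*

*(i) If $\hat\phi$ takes a negative value, then for every $\theta$ the Gibbs property is lost for large $p\beta$.*

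*(ii) If $\hat\phi(k)$ lies between two positive multiples of $(1+|k|)^{-s}$ for some $s>d$, then for all small $\theta$ it is preserved for every $p$ and $\beta$.*

Part (ii) covers $\phi(u)=(1-|u|)_+^4(1+4|u|)$ in dimensions two and three (Wendland, 2005, Chapter 10).

## 5 Discussion

The predictor required by bivariate innovations is a local quantity when $p\beta$ is small, even if the model itself has several phases. When $p\beta$ is large, the obstacle for Strauss and hard-core models goes beyond the lack of a formula, since no quasilocal weight gives the correct predictor. Theorem 3 shows that approximation in mean square remains possible. Guarantees in this regime therefore have to use the distribution of the training set.

Several questions remain open. We have not located a sharp threshold in $p\beta$, and our $\zeta_*$ is not explicit. Theorem 2 does not cover hard spheres in dimension four or more, other unbounded potentials, or positive definite $\phi$ for which $f$ is not positive definite. Nor do we know whether the error in Theorem 3 tends to zero for every fixed $p$. The last question is related to the transitions predicted for randomly pinned fluids by Cammarota and Biroli (2012).

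## Appendix A Proofs

### A.1 Proofs of Lemmas 2.1 and 2.2

Termwise differentiation gives

$$\frac d{ds}\int Fw_{a_s}\,d\mathbf z=\int(a'-a)(v)\int F(\mathbf z\cup v)F_v(\mathbf z)w_{a_s}(\mathbf z)\,d\mathbf z\,dv .$$

Apply this to $F$ and to the constant $1$. Since $0\le F_v\le1$, Lemma 2.1 follows.

The marked process $(Y,Z)$ satisfies the GNZ formula with conditional intensities $q\lambda(u;Y\cup Z)$ and $p\lambda(u;Y\cup Z)$. The GNZ formula is equivalent to the Dobrushin–Lanford–Ruelle equations (Nguyen and Zessin, 1979). Thus, given the marked process outside $B$, its restriction to $B$ has density proportional to

$$q^{\#\mathbf y}p^{\#\mathbf z}w_a(\mathbf y\cup\mathbf z),\qquad a(u)=\beta\mathbf 1_B(u)F_u(X\setminus B). \tag{A.1}$$

Fixing $\mathbf y$ gives Lemma 2.2. ∎

### A.2 Proof of Theorem 1

Let $0\le a\le\zeta$ have bounded support, and take expectations under $\mu_a$. Write $\lambda_a(u)=a(u)F_u$ and $\langle g,h\rangle=\mathbb E\int gh\lambda_a\,du$, with corresponding norm $\|\cdot\|$. Consider the innovation

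$$\mathcal I(h)(\mathbf z)=\sum_{v\in\mathbf z}h(v;\mathbf z\setminus v)-\int h(u;\mathbf z)\lambda_a(u;\mathbf z)\,du .$$

For functions growing at most polynomially in $\#\mathbf z$, the GNZ formula gives $\mathbb E[F\mathcal I(h)]=\langle DF,h\rangle$. It also gives the covariance identity (Coeurjolly and Rubak, 2013, Lemma 3.1)

$$\begin{aligned}\mathbb E[\mathcal I(g)\mathcal I(h)]=\langle g,h\rangle&+\mathbb E\iint g(u)h(v)f(u-v)\lambda_a(u)\lambda_a(v)\,du\,dv\\&+\mathbb E\iint D_vg(u)\,D_uh(v)\,e^{-\phi(u-v)}\lambda_a(u)\lambda_a(v)\,du\,dv.\end{aligned}\tag{A.2}$$

Fix $u_0$ and put $F=F_{u_0}-\mathbb EF_{u_0}$. Consider the birth-and-death process with birth rate $\lambda_a$ and unit death rate, whose generator is $G\mapsto-\mathcal I(DG)$. Let $G(\mathbf z)$ be the expected integral of $F$ along this process, started at $\mathbf z$ and stopped on reaching $\emptyset$. Comparison with an $M/M/\infty$ queue gives $|G|\le C_a(1+\#\mathbf z)$. With $h=DG$ we have $\mathcal I(h)=F$ away from $\emptyset$. The identity also holds at $\emptyset$, because both sides have mean zero and $\mu_a(\{\emptyset\})>0$.

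Let $\psi(u)=e^{\alpha|u-u_0|}$, and apply (A.2) with $g=\psi^2h$. The last term is non-negative, since $D_vg(u)D_uh(v)=\psi(u)^2(D_uD_vG)^2$. With $k=\psi h\lambda_a$, the middle integral is

$$\iint\frac{\psi(u)}{\psi(v)}k(u)k(v)f(u-v)\,du\,dv\ge-\{c_f+(e^{\alpha R}-1)\|f\|_1\}\int k^2\,du ,$$

by Plancherel's and Young's inequalities. Moreover, $\mathbb E\int k^2\le\zeta\|\psi h\|^2$. Since $\zeta c_f<1$, we may fix $\alpha>0$ and $c>0$, independent of $a$, such that

$$c\|\psi h\|^2\le\mathbb E[\mathcal I(\psi^2h)F]\le\|\psi h\|\,\|\psi DF\| .$$

Now $|D_uF_v|\le f(u-v)$, so $\|\psi h\|\le C$ and

$$|\operatorname{Cov}(F_{u_0},F_v)|=|\langle h,DF_v\rangle|\le\|\psi h\|\,\|\psi^{-1}DF_v\|\le Ce^{-\alpha|u_0-v|}.$$

For $F=F_u$, the expectation in (2.1) equals $\operatorname{Cov}(F_u,F_v)-f(u-v)\mathbb E[F_uF_v]$. Hence, for any two such activity functions,

$$|\mu_a(F_u)-\mu_{a'}(F_u)|\le C\int|a-a'|(v)\,e^{-\alpha|u-v|}\,dv. \tag{A.3}$$

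This proves that $m$ exists and, after decreasing $\alpha$, gives the stated bound.

Finally, apply Lemma 2.2 with $B=b(0,n)$. The activity there differs from $a_Y\mathbf 1_B$ only within distance $R$ of the boundary of $B$. By (A.3), $\mathbb E[F_u(Z)\mid Y]=m(u;Y)$. Since $\lambda(u;X)=\lambda(u;Y)F_u(Z)$, formula (2.2) completes the proof. ∎

### A.3 Proof of Lemma 3.1

Suppose that $\lambda_Y$ is a quasilocal version. We may truncate it at $q\beta$ and set it to zero when $\mathbf y\cup u$ is inadmissible.

Write $\mathbf 1_{\mathcal A}(\mathbf z)=\sum_{\mathbf z'\subseteq\mathbf z}K(\mathbf z')$ by Möbius inversion. Then $|K(\mathbf z')|\le2^{\#\mathbf z'}$, and $K$ vanishes unless $\mathbf z'$ lies in the bounded set which determines $\mathcal A$. Integrating $K$ against (2.3), which is at most $\zeta^n$, defines a function $g$ with

$$g(Y)=\mathbb P(Z\in\mathcal A\mid Y)\quad\text{a.s.}$$

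By dominated convergence, $g$ is quasilocal.

Let $\mathbf y=\{y_i\}$ be admissible and confining. Displace its points independently and uniformly in balls of radii $\eta_i\in(0,1)$, to obtain $\tilde{\mathbf y}$. Translation is continuous in $L^1$, so we can take the radii so small that $\tilde{\mathbf y}$ is admissible and

$$\|a_{\tilde{\mathbf y}}-a_{\mathbf y}\|_1\le\zeta\sum_i\|f(\cdot-y_i)-f(\cdot-\tilde y_i)\|_1\le1/16. \tag{A.4}$$

We claim that $g(\tilde{\mathbf y})=\mu_{a_{\tilde{\mathbf y}}}(\mathcal A)$ almost surely. For large integers $n$ and $B=b(0,n-R)$, Lemmas 2.1 and 2.2 give

$$|g(Y)-\mu_{a_Y\mathbf 1_B}(\mathcal A)|\le\int_{B\setminus b(0,n-2R)}a_Y(u)\,du\quad\text{a.s.} \tag{A.5}$$

Let $Y'$ be an independent copy of $Y$, and set

$$\tilde{\mathbf y}_n=(\tilde{\mathbf y}\cap b(0,n))\cup(Y'\setminus b(0,n+R)).$$

By (A.1) on $b(0,n+R)$, the law of $\tilde{\mathbf y}_n$ is absolutely continuous with respect to that of $Y$. So (A.5) holds almost surely for $\tilde{\mathbf y}_n$. On $B$ we have $a_{\tilde{\mathbf y}_n}=a_{\tilde{\mathbf y}}$, which is integrable. Letting $n\to\infty$ and using the quasilocality of $g$ proves the claim.

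Apply this to all $\mathbf y_r^\pm$, $r\in\mathbb N$, using the same displacements for the points of $\mathbf y^*$. This is possible: in (A.4) we reserve half of the bound for these points. In the hard-core case, each point of $\mathbf y^*$ is within distance $R+2$ of added points for only finitely many $r$, so its radius can be chosen to preserve admissibility for all $r$.

Almost surely, $g(\tilde{\mathbf y}_r^+)-g(\tilde{\mathbf y}_r^-)\ge1/8$ for every $r$. Both configurations agree with $\tilde{\mathbf y}^*$ on $b(0,r-1)$. This contradicts the quasilocality of $g$. ∎

### A.4 Proof of Theorem 2(a)

Take $R$ to be the radius of the essential support of $\phi$. For a finite set $P$ and a field $h\in\mathbb R^P$, let $\Phi=(\phi(w-w'))_{w,w'\in P}$ and

$$E(n)=\tfrac12n^\top\Phi n-h^\top n,\qquad n\in[0,\infty)^P .$$

The entries of $\Phi$ are non-negative and its diagonal is positive, so $E$ grows quadratically.

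**Lemma A.1.** *There are $L>R$, a finite set $P\subset(-L/2,L/2)^d$ with $2d$ distinguished points called terminals, a field $h$, and numbers $\kappa,t,\Delta>0$ with the following properties. We call the translates of $P$ by $L\mathbb Z^d$ cells.*

*(i) The function $\phi$ is continuous at all differences of points of $P+L\mathbb Z^d$, and $\hat\phi(2\pi j/L)\neq0$ for all $j\in\mathbb Z^d$.*

*(ii) Points of different cells are more than $R$ apart, except for one pair of terminals for each pair of neighbouring cells. For that pair, $\phi=\kappa$. Each terminal also has $\phi=\kappa$ with some non-terminal point of its own cell.*

*(iii) We have $\kappa t^2\ge4\Delta$ and*

$$\min\{E:n_w=0\text{ for all terminals }w\}=\min\{E:n_w\le t\text{ for some terminal }w\}=\min E+\Delta .$$

*Proof.* **A bistable core.** Since $\hat\phi$ is negative on an open set, $\iint g(u)g(v)\phi(u-v)\,du\,dv<0$ for some real continuous $g$ with compact support. Sampling this integral at many independent uniform points gives a finite set whose matrix $\Phi$ is not positive semidefinite. Almost surely its points have distinct first coordinates, and their differences are continuity points of $\phi$.

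Order the points by their first coordinate. The *core* is the shortest initial segment whose matrix is not positive semidefinite. Let $v$ be its last point. Among the vectors $x$ with $x^\top\Phi x<0$ and $x_v=1$, choose one for which $S=\{w:x_w<0\}$ has the fewest elements.

The submatrix $\Phi_S$ is positive definite. Otherwise, let $k\ne0$ be supported on $S$ with $k^\top\Phi k=0$. Semidefiniteness gives $(\Phi k)_w=0$ for $w\ne v$, and we choose the sign of $k$ so that $(\Phi k)_v\le0$. The vector $k$ has entries of both signs, because $\Phi$ has non-negative entries and a positive diagonal. For large $s$, the vector $x+sk$ then contradicts the choice of $x$.

Let $n^0=\mathbf 1_S$, and choose the field on the core so that

$$E(n)-E(n^0)=\tfrac12(n-n^0)^\top\Phi(n-n^0)+\epsilon\sum_{w\notin S\cup\{v\}}n_w .$$

On the face $\{n_v=0\}$, the unique minimiser is $n^0$. A small multiple of $x$ can be added to $n^0$, and for small $\epsilon>0$ this lowers $E$.

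Put $J(s)=\min\{E(n)-E(n^0):n_v=s\}$. This function is continuous, is negative somewhere, and satisfies $J(s)/s\to\infty$ as $s\to\infty$. If $n'$ is the projection onto the face of a minimiser with $n_v=s$, then

$$s\,(\Phi(n'-n^0))_v\le J(s)\le\phi(0)s^2/2 .$$

As $s\to0$ we have $n'\to n^0$, so $J(s)/s\to0$. Therefore $\sigma=\min_{s>0}J(s)/s$ is negative and is attained at some $s_*>0$. Add $\sigma$ to $h_v$. The new function $J$ satisfies, for some $c>0$ and $0<s_0<s_*$,

$$J\ge0,\qquad J(0)=J(s_*)=0,\qquad J(s)\ge cs\ \text{ on }[0,s_0]. \tag{A.6}$$

**Geometry.** Choose $r_0\in(R/\sqrt2,R)$ such that $\phi$ is continuous at radius $r_0$, with value $\kappa>0$. Take it so close to $R$ that $r_0$ plus the gap between the two largest first coordinates of the core exceeds $R$. There is an interval of such values. The radial analytic function $\hat\phi$ vanishes at only countably many radii, so we may also require $\hat\phi(2\pi j/(Nr_0))\ne0$ for all $j\in\mathbb Z^d$ and $N\in\mathbb N$.

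Take even integers $1\ll j_0\ll k_0$ and put $L=(2k_0+1)r_0$. Let $P$ consist of:

- the cross $\{jr_0e_i:|j|\le k_0,\ 1\le i\le d\}$, whose $2d$ ends are the terminals;
- the point $r_0(j_0e_2-e_1)$;
- the core, translated so that $v=r_0(j_0e_2-2e_1)$.

Then (i) and (ii) hold. The points outside the core, together with $v$, interact along the edges of a tree rooted at $v$, each edge having $\phi=\kappa$. They do not interact with the rest of the core. Every terminal has even depth in the tree.

**Tuning.** Give a tree point of depth $j\ge1$ the field $\eta^j$, with $\eta$ small. Add a further $\tau\in[0,c]$ to $h_v$, and normalise $E$ by subtracting $E(n^0)$. When the tree variables minimise $E$ for a given $n_v$, they satisfy

$$n_w=\Big(\eta^j-\kappa\sum_{w'\sim w}n_{w'}\Big)_+\Big/\phi(0)\le\eta^j/\phi(0).$$

For small $\eta$, a point whose parent is zero therefore has $n_w\ge\eta^j/(2\phi(0))$, and the children of such a point are zero. If $n_v\ge s_0$, the child of $v$ is zero as well. By induction on the depth, all terminals vanish when $n_v=0$. When $n_v\ge s_0$, they are all at least $2t$, for some $t>0$ which does not depend on $\tau$.

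Let $E_-$ and $E_+(\tau)$ be the minima of $E$ over $\{n_v\le s_0\}$ and $\{n_v\ge s_0\}$. By (A.6) and repulsion, $E_-$ is attained at $n_v=0$. It is independent of $\tau$ and is of order $\eta^2$. The function $E_+$ is continuous and strictly decreasing, with $E_+(0)\ge E_-$ and $E_+(c)\le-cs_*<E_-$. So $E_+(\tau_0)=E_-$ for some $\tau_0<c$.

At $\tau_0$, the minimum over the closed set where $n_v\ge s_0$ and some terminal is at most $t$ is strictly greater than $E_-$. This remains true for $\tau$ slightly above $\tau_0$. For such $\tau$, (iii) holds with $\Delta=E_--E_+(\tau)$, which is positive and can be made arbitrarily small. ∎

We now prove the theorem. Fix a small $\varepsilon>0$. The constants $C$ and those in $O(\varepsilon)$ below do not depend on $\varepsilon$ or $\zeta$.

**Step 1: the training pattern.** Surround the points of $P+L\mathbb Z^d$ by small disjoint balls of equal radius, called *pockets*, each inside the cube of its cell. Take them so small that $\phi$ differs by at most $\varepsilon$ from its value at the centres. We also require that pockets whose centres are more than $R$ apart do not interact.

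Choose a continuous $L$-periodic function $H$ such that $H(w)=h_w$, $H\le h_w$ on the pocket of $w$, and $H\le-1$ outside the pockets. Approximate $H$ within $\varepsilon$ by a trigonometric polynomial $T$. By Lemma A.1(i), there is a trigonometric polynomial $g$ with $\phi*g=-T$. Fix $K>\sup|g|$ and define $M$ by $\log\zeta=MK\hat\phi(0)$.

Divide space periodically into small cubes, and place $\lfloor M\int(g+K)\rfloor$ points in each, the integral being taken over that cube. Call the resulting periodic pattern $\mathbf y^*$. The function $\phi$ is Riemann integrable. So, for a fine partition and all large $\zeta$, the function $M^{-1}V(\cdot;\mathbf y^*)$ is uniformly within $\varepsilon$ of $K\hat\phi(0)-T$. Thus

$$|M^{-1}\log a_{\mathbf y^*}-H|\le2\varepsilon. \tag{A.7}$$

In particular, $a_{\mathbf y^*}\le1$ outside the pockets.

**Step 2: one cell.** Call a cell *active* if each of its terminal pockets holds more than $tM$ points. Integrate $w_{a_{\mathbf y^*}}$ over configurations in the pockets of one cell. Let $Q$ be the integral over all of them, $Q_{\rm in}$ that over the inactive ones, and $Q_0$ that over those with empty terminal pockets.

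By (A.7), a configuration with pocket counts $Mn$ has weight at most

$$\exp\{-M^2(E(n)-C\varepsilon(1+|n|^2))\}.$$

Conversely, for fixed $n$, place $\lfloor Mn_w\rfloor$ points in the part of each pocket where $H\ge h_w-\varepsilon$. These configurations contribute at least

$$\exp\{-M^2(E(n)+C\varepsilon)-O(M\log M)\}.$$

The quadratic growth of $E$ and Lemma A.1(iii) now give, for large $M$,

$$Q/Q_0=e^{(\Delta+O(\varepsilon))M^2},\qquad Q_{\rm in}/Q_0=e^{O(\varepsilon)M^2}. \tag{A.8}$$

Two neighbouring active cells have interaction energy at least $(\kappa-\varepsilon)t^2M^2\ge3\Delta M^2$.

**Step 3: boundary conditions.** Index the cells by $\mathbb Z^d$. Let $D$ consist of a large box of cells together with all even cells adjacent to it. Every odd cell of $D$ then has all its neighbours in $D$.

Add piles of training points at the pocket centres of the cells outside $D$, omitting the terminals which face $D$. Add further piles on a fine grid far from $D$, growing fast enough to make the pattern confining. Multiply all the piles by a factor tending to infinity.

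By dominated convergence, the activity function converges in $L^1$ to $a=a_{\mathbf y^*}\mathbf 1_G$ for a bounded set $G$. By Lemma A.1(ii), $G$ contains the pockets of $D$ and meets no other pocket. It also contains every cube all of whose surrounding cubes belong to $D$. By Lemma 2.1, it is enough to study $\mu_a$.

**Step 4: contours.** We adapt the shift argument of Dobrushin (1968). Call a cell *occupied* if it is active and none of its neighbours is. Call the unoccupied even cells and the occupied odd cells of $D$ *incorrect*.

Suppose that cell $0$ is unoccupied. Let $I\subseteq D$ be its connected component of incorrect cells, with the holes filled in. Occupied cells are never adjacent. Hence every boundary edge of $I$ joins an unoccupied even cell in $I$ to an unoccupied odd cell outside $I$. Write $\partial_iI$ and $\partial_oI$ for these two sets of cells, and $\ell$ for the number of boundary edges.

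In each of the $2d$ directions, the number of boundary edges equals the excess of even over odd cells in $I$. So $I_1=\{c\in I:c-e_1\notin I\}$ has $\ell/(2d)$ elements.

Fix $I$ and modify the configuration as follows.

1. Delete the points in the pockets of $\partial_iI\cup(\partial_oI\cap D)$. This empties $N\le2\ell$ cells. Also delete all points outside the pockets in cubes within sup-distance $3$ of $\partial_iI$.
2. Translate the remaining points in the cubes of $I$ by $Le_1$. Again $N$ cells are vacant, and they include $I_1$.
3. Fill the cells of $I_1$ arbitrarily. Fill the other vacant cells with configurations having empty terminal pockets.

Consider a neighbour $c'$ of some $c\in I_1$. If $c'\notin I$, it belongs to $\partial_oI$. If $c'\in I$, it is odd, so $c'-e_1\in I$. This cell is adjacent to $c-e_1\notin I$, so it lies in $\partial_iI$. In both cases $c'$ has empty terminal pockets after the modification. The refilled cells therefore interact with nothing else.

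The translation preserves the weight of the retained points. Indeed, the activity is periodic wherever points are moved, and moved points do not interact with unmoved ones either before or after the translation. Consequently, $\Xi_a$ is at least $Q^{\ell/(2d)}Q_0^{N-\ell/(2d)}$ times the total weight of all possible retained configurations.

Each deleted cell was either inactive or had an active neighbour. In the second case we assign to it half of their interaction energy. All other interactions involving deleted points may be dropped, since they are repulsive. The deleted points outside the pockets contribute at most $e^{C\ell}$. Therefore, by (A.8),

$$\mu_a(I\text{ occurs})\le e^{C\ell}\Big(\frac{Q_0}Q\Big)^{\ell/(2d)}\Big(\frac{Q_{\rm in}+Qe^{-3\Delta M^2/2}}{Q_0}\Big)^{2\ell}\le e^{-\Delta M^2\ell/(4d)},$$

provided that $\varepsilon$ was chosen small and $M$ is large.

For $d\ge2$, at most $C^\ell$ finite connected sets with connected complement contain $0$ and have $\ell$ boundary edges (Lebowitz and Mazel, 1998). So, for all large $\zeta$ and uniformly in the box, cell $0$ is occupied with probability at least $3/4$.

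Exchanging the parities in Step 3 makes cell $e_1$ occupied with probability at least $3/4$. Cell $0$ is then occupied with probability at most $1/4$. Lemma 3.1 applies, with $\mathcal A$ the event that cell $0$ is occupied. ∎

### A.5 Proof of Theorem 2(b)

By scaling, let $R=1$. We first treat $d=2$.

**Step 1: the training pattern.** For small $t>0$, put

$$l=\sqrt3(1+t/3),\qquad s=\sqrt3(1-2t),\qquad H=\tfrac32(1+7t/3),\qquad L=l+2s .$$

Let $\mathbf y^*$ consist of rows indexed by $j\in\mathbb Z$. Row $j$ lies at height $jH$ and has abscissae

$$\{-l/2,\ l/2,\ l/2+s\}+jL/2+L\mathbb Z .$$

This is an admissible distortion of the triangular lattice of side $\sqrt3$, and we keep the triangulation of that lattice. Call the non-horizontal edges *legs*. Each edge $e$ has squared length $3+tx_e+O(t^2)$, where:

| Edge | Horizontal extent | $x_e$ |
|---|---|---|
| wide base | $l$ | $2$ |
| narrow base | $s$ | $-12$ |
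| long leg | $l/2$ | $11$ |
| short leg | $s-l/2$ | $4$ |

A *large* triangle has a wide base and two long legs. A *small* triangle has a narrow base and one leg of each kind. Along each strip between two rows, the triangles point alternately up and down and follow the pattern large, small, small.

In an equilateral triangle of side $\sqrt3$, a point at distance $\varrho$ from the centre is within distance $1-c\varrho$ of some vertex, for an absolute constant $c>0$. Hence $a_{\mathbf y^*}$ vanishes outside *pockets*, one for each triangle, which lie within $O(t)$ of the centroids. A pocket holds at most one point. Pockets of triangles without a common edge do not interact.

For $u$ in the pocket of a triangle $T$ with vertices $v_i$ and centroid $g$, write $|u-v_i|^2=1+t\sigma_i$, where $\sigma_i>0$. The identity $\sum_i|u-v_i|^2=3|u-g|^2+\frac13\sum_e|e|^2$ gives

$$\sigma_1+\sigma_2+\sigma_3=S_T+O(t),$$

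with $S_T=8$ for large triangles and $S_T=1$ for small ones. So the pockets are non-empty curvilinear triangles. Denote their areas by $A_{\rm l}$ and $A_{\rm s}$.

Let $u$ and $u'$ lie in pockets on opposite sides of the edge $e=v_1v_2$. Euler's quadrilateral identity, together with $u+u'-v_1-v_2=O(t)$, gives

$$|u-u'|^2=1+t(\sigma_1+\sigma_2+\sigma_1'+\sigma_2'-x_e)+O(t^2).$$

Fix $t$ small enough. Since $8+1<11$ and $1+1<4$, two pockets sharing a leg exclude each other completely. Pockets sharing a narrow base do not interact. Since $0<2<8+8$, a fraction $\chi\in(0,1)$ of the pairs of positions across a wide base is allowed.

Each pocket meets at most one wide base, so we can integrate out the positions. The occupation numbers $n_T\in\{0,1\}$ then have weight

$$\prod_T(\zeta A_T)^{n_T}\prod_{\text{legs}}\mathbf 1\{n_Tn_{T'}=0\}\prod_{\text{wide bases}}\chi^{n_Tn_{T'}}. \tag{A.9}$$

Give the spin $+$ to occupied up triangles and empty down triangles, and the spin $-$ to the others. Reflection in row $0$ is a symmetry which exchanges the two signs.

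Let $\Lambda$ be a large lattice parallelogram. Add one training point to every up pocket outside $\Lambda$. In a large pocket, choose its position so that exactly the fraction $\chi$ of the opposite pocket remains available. Such a position exists by the intermediate value theorem. The new pattern is admissible and confining, and it yields (A.9) in $\Lambda$ with boundary condition $+$. Using the down pockets gives the boundary condition $-$.

**Step 2: contour weights.** A *contour* is a connected component of the set of edges which separate unequal spins. Put $\omega_e=(\zeta A_{\rm l})^{-1/2}$ on long legs and $\omega_e=(\zeta A_{\rm l})^{1/2}/(\zeta A_{\rm s})$ on short legs. Then

$$\prod_T(\zeta A_T)^{n_T}\propto\prod_{\text{legs}}\omega_e^{1-n_T-n_{T'}} .$$

So (A.9) factorises over contours. A leg in a contour contributes $\omega_e$ or $0$. A wide base contributes $\chi$ if the spin above it is $+$, and any other base contributes $1$. Write $w^\pm(\Gamma)$ for the weight of a contour $\Gamma$ with exterior sign $\pm$.

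Suppose that $\Gamma$ has $\nu$ legs and $m$ bases. Orient it with $+$ on the left and follow an Euler circuit. The circuit closes, so at least $m/2-\nu/4$ bases point east. The bases form at most $\nu$ straight runs, and a run of length $k$ contains at least $(k-2)/3$ wide bases. Hence at least $m/6-\nu$ edges contribute $\chi$, and

$$w^\pm(\Gamma)\le\omega^\nu\vartheta^m, \tag{A.10}$$

where $\vartheta=\chi^{1/6}<1$ is fixed and $\omega\to0$ as $\zeta\to\infty$.

Fix $\delta>0$ with $\vartheta e^{2\delta}<1$, and let $|\Gamma|=\nu+m$. A circuit from a given vertex $x$ is determined by its legs and its signed run lengths. Therefore

$$\sum_{\Gamma\ni x}w^\pm(\Gamma)e^{2\delta|\Gamma|}\le\varepsilon:=\sum_{\nu\ge1}(4\omega e^{2\delta})^\nu\Big(\sum_{k\in\mathbb Z}(\vartheta e^{2\delta})^{|k|}\Big)^{\nu+1}, \tag{A.11}$$

and $\varepsilon\to0$ as $\zeta\to\infty$.

**Step 3: coexistence.** We use the truncation method of Zahradník (1984). For a bounded component $O$ of the complement of a contour, let $\Xi^\pm(O)$ be the partition function of contours lying strictly inside $O$, with outer sign $\pm$. Define

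$$W^\pm(\Gamma)=w^\pm(\Gamma)\prod_O\frac{\Xi^\mp(O)}{\Xi^\pm(O)},$$

where the product is over the components on which $\Gamma$ reverses the exterior sign.

Summing recursively over exterior contours shows that $\Xi^\pm(O)$ is the partition function of vertex-disjoint contours with weights $W^\pm$. The same representation holds in $\Lambda$. It shows that $\Gamma$ is an exterior contour with probability at most $W^\pm(\Gamma)$.

Let $\widehat W^\pm=\min\{W^\pm,w^\pm e^{\delta|\Gamma|}\}$, with corresponding partition functions $\widehat\Xi^\pm$. For $\varepsilon\le\delta$, (A.11) gives $\sum_{\Gamma\ni x}\widehat W^\pm(\Gamma)e^{\varepsilon|\Gamma|}\le\varepsilon$ for every $x$. Under this condition, the theorem of Kotecký and Preiss (1986) expresses $\log\widehat\Xi^\pm(O)$ as a sum over connected clusters of contours in $O$. The terms do not depend on $O$, and those containing a given vertex have total absolute value at most $\varepsilon$.

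Share each term equally among its vertices, and use periodicity. This yields

$$\log\widehat\Xi^\pm(O)=\pi^\pm\,\#\{\text{vertices in }O\}+O(\varepsilon|\partial O|)$$

for constants $\pi^\pm$, where $|\partial O|$ is the number of boundary edges. The reflection symmetry gives $\pi^+=\pi^-$.

Suppose inductively that $\widehat W^\pm=W^\pm$ for all contours enclosing a smaller area than $\Gamma$. Then $W^\pm(\Gamma)\le w^\pm(\Gamma)e^{C\varepsilon|\Gamma|}$. Once $C\varepsilon\le\delta$, the truncation is therefore inactive for every contour.

A contour which surrounds a fixed triangle passes within distance $C|\Gamma|$ of it. By (A.11), the probability that this triangle disagrees with the boundary condition is at most $C\varepsilon$, uniformly in $\Lambda$. For large $\zeta$, Lemma 3.1 applies to the event that a fixed up pocket is occupied.

**Step 4: dimension three.** Let $\mathbf y^*$ be the product of the planar triangular lattice of side $6/5$ with $c\mathbb Z$, where $c^2/4$ is slightly larger than $13/25$. The squared distance from the centre of a prism to its vertices is $12/25+c^2/4$. So the available region consists of small pockets around these centres, all of the same volume $A$.

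Adjacent pockets in one layer have centres $6/(5\sqrt3)<1$ apart. All other pairs of centres are at least $6/5$ apart. Each layer is thus a hard-core gas on the triangles, with activity $\zeta A$.

Fill the up pockets of all layers but one with training points. Treat the remaining layer as in Step 1. Every contour edge now has weight $(\zeta A)^{-1/3}$ or $0$. So (A.10) holds for large $\zeta$, and Step 3 applies unchanged. ∎

### A.6 Proof of Theorem 3

Condition on $X\setminus B$. Let $j$ be the conditional density of $X\cap B$, and let $j'$ be the density of $\mu_{\beta\mathbf 1_B}$. The conditional activity is at most $\beta$, and it equals $\beta$ except within distance $R$ of the boundary. By Lemma 2.1,

$$\log(j/j')\le2d\beta Rr^{d-1}. \tag{A.12}$$

Define

$$g_q(\mathbf y)=\int(1-q)^{\#\mathbf z}j(\mathbf y\cup\mathbf z)\,d\mathbf z,\qquad b_q(u;\mathbf y)=\frac{g_q(\mathbf y\cup u)}{g_q(\mathbf y)},$$

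and define $g_q'$ and $b_q'$ in the same way from $j'$. The process $Y\cap B$ has conditional density $q^{\#\mathbf y}g_q(\mathbf y)$. Moreover, $b_q$ is the conditional expectation of $\lambda(u;X)$ given $Y$ and $X\setminus B$, while $b_q'=\lambda^B/q$. Both are at most $\beta$.

Direct differentiation gives

$$\partial_q\log g_q=-\int_Bb_q\,du,\qquad \partial_q\mathbb E[F(Y\cap B)]=\mathbb E\int_BD_uF\,b_q\,du .$$

Apply these identities to $\log(g_q/g_q')$. This function is integrable, since it differs by a bounded amount from $-\sum_{u\in\mathbf y}V(u;X\setminus B)$ and $xe^{-x}$ is bounded on $[0,\infty)$. We obtain

$$\frac d{dq}\mathbb E\log\frac{g_q}{g_q'}(Y\cap B)=\mathbb E\int_B\Big(b_q\log\frac{b_q}{b_q'}-b_q+b_q'\Big)du\ge\frac1{2\beta}\,\mathbb E\int_B(b_q-b_q')^2\,du .$$

The expectation on the left vanishes at $q=0$. At $q=1$ it is bounded by (A.12). Integrate over $q$ and average over $X\setminus B$.

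By (2.2), $\lambda_Y/q=\mathbb E[b_q\mid Y]$, while $b_q'$ is a function of $Y$. Jensen's inequality and division by $r^d$ complete the proof. ∎

### A.7 Proof of Corollary 2

Part (i) is Theorem 2(a) applied to $\theta\phi$.

For (ii), put $\|g\|_*=\sup_k(1+|k|)^s|\hat g(k)|$. Since $s>d$, splitting the convolution integral at $|k|/2$ gives $\|g_1g_2\|_*\le C\|g_1\|_*\|g_2\|_*$. Expanding the exponential yields

$$\|1-e^{-\theta\phi}-\theta\phi\|_*=O(\theta^2).$$

Hence $1-e^{-\theta\phi}$ has a positive Fourier transform for small $\theta$, and Theorem 1 applies with $c_f=0$. ∎
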